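# Optimal Confidence Intervals for the Area under the ROC Curve from the Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Cortes and Mohri showed how to turn a confidence interval for the error rate of a classifier into one for its area under the ROC curve (AUC), using only the class sizes. They assume that classifications with equally many errors are equiprobable, and their interval extends $1/\sqrt{\epsilon'}$ standard deviations beyond the mean at risk $\epsilon'$. We prove that $\sqrt{8\ln(2/\epsilon')}$ standard deviations suffice, for all class sizes and all numbers of errors, and that the constant 8 is optimal. We also identify the shortest valid interval and compute it in polynomial time. Its length is determined up to universal constants at every risk below 1%, and asymptotically exactly at a fixed risk. The interval still shrinks to a point when equiprobability is violated by any subexponential factor, and this cannot be improved.

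## 1 Motivation

The error rate of a classifier is often available when its scores are not. It is then natural to ask what the error rate says about the AUC. The main theorem of Cortes and Mohri [7, Theorem 1] gives an answer for a sample with $m$ positive and $n$ negative examples. Let $\mu_k$ and $\sigma_k$ be the mean and the standard deviation of the AUC over all classifications with $k$ errors, taken to be equiprobable. If the number of errors lies in a range $\mathcal K$ with probability $1-\epsilon$, then

$$\Big[\min_{k\in\mathcal K}\big(\mu_k-\sigma_k/\sqrt{\epsilon'}\big),\ \max_{k\in\mathcal K}\big(\mu_k+\sigma_k/\sqrt{\epsilon'}\big)\Big]\tag{1}$$

contains the AUC with probability at least $(1-\epsilon)(1-\epsilon')$.

This result has three limitations. The factor $1/\sqrt{\epsilon'}$ comes from Chebyshev's inequality and is large at high confidence. Exact equiprobability is a strong assumption. And the identities used to reduce $\mu_k$ and $\sigma_k$ require $k\le\min\{m,n\}$, which can fail on imbalanced data.

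We address all three with the same inputs, and prove matching lower bounds. The central fact is that the AUC at a fixed number of errors is sub-Gaussian at the scale of its own standard deviation:

$$\mathbf E_k\big[e^{\lambda(A-\mu_k)}\big]\le e^{2\lambda^2\sigma_k^2}\qquad\text{for all } m,\,n,\,k,\,\lambda,$$

and the constant 2 is the best possible.

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 reduces every value of $k$ to one family of distributions and computes its moments. Section 5 proves the tail bounds and a normal limit. Section 6 derives the confidence intervals, and Section 7 compares them with (1).

## 2 Definition and Properties of the AUC

Let $m,n\ge1$ and $N=m+n$. Listing the labels by decreasing score, with no ties, gives a word with $m$ positive and $n$ negative letters. A *classification* is such a word together with a cut $t\in\{0,\dots,N\}$. The first $t$ examples are declared positive and the other $s=N-t$ negative. The AUC is

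$$A=1-\frac{U}{mn},$$

where $U$ counts the *inversions*, the pairs in which a negative example precedes a positive one. We write $\mathbf P_k$ for the uniform law on the classifications with $k$ errors, $0\le k\le N$. This is the model of [6, 7].

Let $Z_{i,j}$ be the number of inversions, minus its mean $ij/2$, of a uniformly random word with $i$ letters of one kind and $j$ of the other. This is the centered Mann–Whitney statistic under the null hypothesis. The generating polynomial of these words by inversions is the Gaussian binomial coefficient (see, e.g., [4])

$$\binom{i+j}{i}_{\!q}=\prod_{r=1}^{i}\frac{1-q^{j+r}}{1-q^r}.\tag{2}$$

**Lemma 1** *The variable $Z_{i,j}$ is symmetric with variance $v=ij(i+j+1)/12$. If $i+j\le N$, then for all real $\lambda$,*

$$\frac{\lambda^2v}{2}\Big(1-\frac{\lambda^2N^2}{60}\Big)\le\ln\mathbf E\,e^{\lambda Z_{i,j}}\le\frac{\lambda^2v}{2}.\tag{3}$$

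*Proof.* Let $f(u)=\ln(\sinh\sqrt u/\sqrt u)=\sum_{r\ge1}\ln(1+u/(\pi r)^2)$. Termwise differentiation gives $1/6-u/90\le f'(u)\le1/6$ for $u\ge0$. By (2),

$$\ln\mathbf E\,e^{\lambda Z_{i,j}}=\sum_{r=1}^i\Big[f\big((j+r)^2\lambda^2/4\big)-f\big(r^2\lambda^2/4\big)\Big].$$

This is even in $\lambda$, and $\sum_{r\le i}((j+r)^2-r^2)=12v$. All the claims follow. $\square$

A classification with $x$ false positives and $y$ false negatives has $t=m-y+x$ and $s=n-x+y$. There are $\binom tx\binom sy$ of these, and each has $xy$ inversions across the cut. Given $x$ and $y$, the two blocks are uniform and independent, so in distribution

$$U=\frac{xm+yn}{2}+Z_{x,t-x}+Z_{y,s-y},\tag{4}$$

with the last two terms independent. This conditioning is the starting point of [6].

## 3 Overview of Related Work

Most confidence intervals in this area take the empirical AUC as an input and aim at the population AUC. Hanley and McNeil [9] use a parametric approximation of the variance, and Birnbaum and Klose [3] bound the variance over classes of distributions. Exponential bounds follow from Hoeffding's inequality for two-sample U-statistics [10] and were developed for the AUC by Agarwal et al. [1]. These results, like their variance-adaptive refinements, need the ranking. They do not bound the AUC from the error count.

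A second line of work bounds the AUC from coarse summaries. Stein [16] uses a single point of the ROC curve. Xu and Tan [17] use binned scores and a limit on the information hidden in the bins. Such bounds describe a range of compatible values, which in general does not shrink as the sample grows.

The closest work is that of Cortes and Mohri [6, 7], who computed $\mu_k$ and $\sigma_k$ and obtained (1). We know of no later tail bound under $\mathbf P_k$, and of no lower bound on the length of such intervals.

Several of our tools are borrowed. The upper bound in Lemma 1 is a case of Newman's inequality for Laplace transforms with purely imaginary zeros [13]. Deriving concentration from the drift of a reversible chain, as in Proposition 4, follows Chatterjee [5], Joulin [12] and Ollivier [14]. The critical value in Theorem 1(iv) is that of Imbens and Manski [11]. Allowing a bounded departure from a uniform law is in the spirit of Rosenbaum's sensitivity analysis [15].

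## 4 Combinatorial Analysis

For given $m$, $n$ and $k$, set

$$\kappa=\min\{k,\,N-k,\,m,\,n\},\qquad \ell=N-\kappa,\qquad d=N-2\kappa,\qquad V=\frac{\kappa\ell(N+1)}{12}.$$

Note that $4\kappa\ell=N^2-d^2$. Define $a$, $b$, $c$ and $U_0$ as follows.

| Range of $k$ | $a$ | $b$ | $c$ | $U_0$ |
|---|---|---|---|---|
| $k\le\min\{m,n\}$ | $m-k$ | $n-k$ | $m-n$ | $\kappa n/2$ |
| $\min\{m,n\}<k<\max\{m,n\}$ | $0$ | $d$ | $2k-N$ | $mn/2$ |
| $k\ge\max\{m,n\}$ | $k-n$ | $k-m$ | $n-m$ | $mn-\kappa n/2$ |

Put $\delta=a-b$. In each row, $a,b\ge0$, $a+b=d$ and $|c|\le|\delta|\le d$.

In Sections 4 and 5, for $0\le x\le\kappa$, we write $y=\kappa-x$, $t=a+2x$ and $s=b+2y$, so that $t+s=N$. Let $X$ have the law

$$\pi(x)\propto\binom tx\binom sy.$$

Given $X=x$, let $Z$ be the sum of independent copies of $Z_{x,a+x}$ and $Z_{y,b+y}$. Conditionally on $X=x$, the variable $Z$ is symmetric and satisfies (3) with variance

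$$v(x)=\frac{x(a+x)(t+1)+y(b+y)(s+1)}{12}\le V.$$

The inequality holds because $x(a+x)+y(b+y)\le\kappa\ell$.

**Proposition 1** *For every $0\le k\le N$, the law of $U$ under $\mathbf P_k$ is that of $U_0+cX/2+Z$.*

*Proof.* The first row of the table is (4). Reversing the word and replacing the cut by its mirror image changes $k$ to $N-k$ and $U$ to $mn-U$. With the conditional symmetry of $Z$, this gives the third row.

Doing the same while also exchanging the two classes preserves $k$ and $U$. For the second row we may therefore assume $n<k<m$.

Associate with a word the path that starts at height $m$, goes down at each positive letter, and goes up at each negative one. Its height after $i$ steps is the number of errors of the cut $i$, and it ends at height $n$. A classification with $k$ errors is thus a path with a marked visit to height $k$.

Delete the letters between the first visit to height $k$ and the marked visit. They form a word with $j$ letters of each kind, for some $j\le n$. What remains is a word with $m-j$ positive and $n-j$ negative letters. Conversely, the path of any word of the latter type, started at $m$, ends at $n$ and so visits $k$. Any word with $j$ letters of each kind can be inserted at its first visit, and the mark placed at the end of the insertion. This is a bijection. The number of classifications with a given $j$ is therefore $\binom{2j}{j}\binom{N-2j}{n-j}$, which is proportional to $\pi(j)$.

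In the shortened word, the number of negative letters before the insertion point plus the number of positive letters after it is $k-j$. Hence exactly $j(k-j)$ inversions involve one letter from each of the two words. Given $j$, the two words are uniform and independent, so $U$ is distributed as

$$\frac{j^2}{2}+\frac{(m-j)(n-j)}{2}+j(k-j)+Z_{j,j}+Z_{n-j,m-j}=\frac{mn}{2}+\frac{(2k-N)j}{2}+Z.\qquad\square$$

The first two moments of $X$ depend on the split of $d$ into $a$ and $b$ in a simple way.

**Proposition 2** *Let $z=2X-\kappa$. There are numbers $\bar h,w\ge0$, depending only on $N$ and $\kappa$, such that*

$$d\bar h+4w=\kappa,\qquad \mathbf E z=\delta\bar h,\qquad \mathbf E z^2=\delta^2(w-\bar h)+(N+2)w.\tag{5}$$

*In particular $\mathbf EX=a\bar h+2w$. Moreover,*

$$d^2w\le\kappa\ell\le(d^2+5N+2)\,w.\tag{6}$$

*Proof.* Let $R=\sqrt{1-4u}$ and $C=2/(1+R)$. We use the classical identity [8, §5.4]

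$$F_a(u):=\sum_{x\ge0}\binom{a+2x}{x}u^x=\frac{C^a}{R}.$$

Let $\theta=u\,\frac{d}{du}$, $h=(1/R-1)/2$ and $g=h(1+h)=u/(1-4u)$. Both $h$ and $g$ have non-negative coefficients, and

$$\theta\ln F_a=ah+2g,\qquad \theta h=g(1+2h),\qquad \theta g=g(1+4g).$$

Set $G=F_aF_b=C^d/R^2$ and $H=\theta\ln G=dh+4g$. For a power series $f$, let $\langle f\rangle=[u^\kappa](fG)/[u^\kappa]G$. Define $\bar h=\langle h\rangle$ and $w=\langle g\rangle$, so that $\langle h^2\rangle=w-\bar h$.

Extracting the coefficient of $u^\kappa$ in $\theta(fG)$ gives $\kappa\langle f\rangle=\langle\theta f+fH\rangle$. For $f=1$, $h$ and $g$, this reads

$$\kappa=d\bar h+4w,\qquad \ell\bar h=(d+1)w+6\langle gh\rangle,\qquad (\kappa-1)w=\langle dgh+8g^2\rangle.\tag{7}$$

Now $\mathbf E e^{\lambda z}=[u^\kappa]\big(F_a(ue^\lambda)F_b(ue^{-\lambda})\big)/[u^\kappa]G$. Differentiating at $\lambda=0$ gives $\mathbf Ez=\delta\bar h$ and $\mathbf Ez^2=\langle\delta^2h^2+\theta H\rangle$. Since $\theta H=(d+4)g+2(dgh+8g^2)$, the third identity in (7) gives $\langle\theta H\rangle=(N+2)w$. This proves (5).

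The first two identities in (7) give $d^2w\le d\ell\bar h\le\kappa\ell$. Finally, (5) holds for every split of $d$, with the same $\bar h$ and $w$. For the split $(d,0)$ it gives

$$0\le\mathbf E(\kappa-z)^2=(d^2+5N+2)w-\kappa\ell.\qquad\square$$

## 5 Variance and Tails of the AUC

We begin with a compact expression for the variance, valid for every $k$.

**Proposition 3** *For every $k$, $(mn\sigma_k)^2=\mathbf E\,v(X)+c^2\operatorname{Var}(z)/16$, where*

$$\mathbf E\,v(X)=\frac{N+2}{48}\Big[\kappa\ell+(3\delta^2+3N+2)\,w\Big].\tag{8}$$

*In particular, $V/4\le\mathbf E\,v(X)\le V$.*

*Proof.* The first formula is the law of total variance. We have $48v=(t^2-a^2)(t+1)+(s^2-b^2)(s+1)$, with $t,s=N/2\pm(\delta/2+z)$ and $a,b=(d\pm\delta)/2$. Expanding gives

$$48\,v=(N+2)\kappa\ell+\kappa\delta^2+2(N+\kappa+1)\delta z+(3N+2)z^2.\tag{9}$$

Take expectations using (5). The coefficient of $\delta^2$ is $\kappa-d\bar h+(3N+2)w=3(N+2)w$, and (8) follows. $\square$

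The main difficulty is the concentration of $X$. Its law need not be log-concave or even unimodal: for $a=b=0$ it is the discrete arcsine law. We use a birth-and-death chain whose drift has a slope bounded below in every case.

**Proposition 4** *For all real $\lambda$,*

$$\ln\mathbf E\,e^{\lambda(X-\mathbf EX)}\le\frac{\lambda^2\rho}{2},\qquad\text{where }\ \rho=\frac{(N+2)\kappa\ell}{d^2+4N}.$$

*Proof.* Assume $\kappa\ge1$. Fractions with numerator $a^2$ are read as $0$ when $a=0$, and likewise for $b$. Put

$$p=\frac14\Big(t-\frac{a^2}{t}\Big),\qquad p'=\frac14\Big(s-\frac{b^2}{s}\Big),\qquad B(x)=(t+1)p',\qquad D(x)=(s+1)p.$$

Thus $p=x(a+x)/t$ when $t>0$, and $p'=y(b+y)/s$ when $s>0$. Also $D(0)=B(\kappa)=0$. For $x<\kappa$,

$$\frac{\pi(x+1)}{\pi(x)}=\frac{(t+1)(t+2)}{(x+1)(a+x+1)}\cdot\frac{y(b+y)}{s(s-1)}=\frac{B(x)}{D(x+1)}.\tag{10}$$

Therefore, for every function $f$,

$$\mathbf E[D(X)f(X)]=\mathbf E[B(X)f(X+1)].\tag{11}$$

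*The drift.* Let $\psi=D-B$. It has mean zero by (11), and

$$4\psi=t-s+a^2-b^2-(N+1)\Big(\frac{a^2}{t}-\frac{b^2}{s}\Big).$$

Hence, for $x<\kappa$,

$$\psi(x+1)-\psi(x)=1+\frac{N+1}{2}\Big[\frac{a^2}{t(t+2)}+\frac{b^2}{s(s-2)}\Big]\ge\gamma:=1+\frac{(N+1)d^2}{2N^2}.$$

Indeed, the bracket is at least $a^2/(t+1)^2+b^2/(s-1)^2$. Since $(t+1)+(s-1)=N$, one of $a/(t+1)$ and $b/(s-1)$ is at least $d/N$.

So $\psi(x)-\gamma x$ is non-decreasing. Two non-decreasing functions of $X$ have non-negative covariance, and therefore

$$\gamma\operatorname{Cov}(X,f(X))\le\mathbf E[\psi(X)f(X)]\qquad\text{for every non-decreasing } f.\tag{12}$$

*The total rate.* Since $t\ge4p$ and $s\ge4p'$,

$$B+D=(N+1)(p+p')-tp-sp'\le(N+1)(p+p')-2(p+p')^2.$$

By Cauchy–Schwarz, $a^2/t+b^2/s\ge d^2/N$, so $p+p'\le\kappa\ell/N\le N/4$. The quadratic above is increasing on $[0,N/4]$. Thus

$$B+D\le\Lambda:=\frac{\kappa\ell\,(N^2+2N+d^2)}{2N^2}.$$

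*Conclusion.* Let $\lambda>0$ and $f=e^{\lambda X}$. By (11), $\mathbf E[Df]=e^\lambda\mathbf E[Bf]$. Consequently,

$$\mathbf E[\psi f]=\tanh(\lambda/2)\,\mathbf E[(B+D)f]\le\frac{\lambda\Lambda}{2}\,\mathbf Ef.$$

By (12), the derivative of $\ln\mathbf Ee^{\lambda(X-\mathbf EX)}$ is at most $\lambda\Lambda/(2\gamma)$. Furthermore,

$$\frac{\Lambda}{2\gamma}=\frac{\kappa\ell\,(N^2+2N+d^2)}{2\,(2N^2+(N+1)d^2)}\le\rho.$$

To check this, cross-multiply and cancel $4N^2(N+2)$. What remains is $d^2(N^2+6N+d^2)\le d^2(2N^2+6N+4)$, which holds because $d\le N$. Integration gives the result for $\lambda>0$. Exchanging $a$ and $b$ gives it for $\lambda<0$. $\square$

Define $\bar\sigma_k\ge0$ by the closed formula

$$(mn\,\bar\sigma_k)^2=\max\{v(0),v(\kappa)\}+\frac{c^2(N+2)\kappa\ell}{4(d^2+4N)}.\tag{13}$$

**Proposition 5** *For all $m$, $n$, $k$ and $\lambda$,*

$$\ln\mathbf E_k\,e^{\lambda(A-\mu_k)}\le\frac{\lambda^2\bar\sigma_k^2}{2},\qquad \sigma_k\le\bar\sigma_k\le2\sigma_k,\qquad \frac V4\le(mn\sigma_k)^2\le4V.\tag{14}$$

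*Consequently, for all $r\ge0$,*

$$\mathbf P_k\big(|A-\mu_k|>r\sigma_k\big)\le2e^{-r^2/8}.\tag{15}$$

*The right side of (15) cannot be replaced by $C_0e^{-r^2/\beta}$ for any constants $C_0$ and $0<\beta<8$.*

*Proof.* By (9), $v$ is convex, so its maximum is $\max\{v(0),v(\kappa)\}$. Conditioning on $X$ and applying (3) and then Proposition 4 gives the first inequality in (14). Letting $\lambda\to0$ gives $\sigma_k\le\bar\sigma_k$.

Since $|c|\le|\delta|\le d\le N$,

$$\frac{c^2}{\delta^2+N}\le\frac{d^2}{d^2+N}\le\frac{d^2+4N}{d^2+5N+2}.$$

The last inequality amounts to $2d^2\le4N^2$. With (6), this yields $c^2\kappa\ell/(d^2+4N)\le(\delta^2+N)w$. Using $v\le V$ and (8),

$$(mn\bar\sigma_k)^2\le\frac{N+2}{12}\Big[\kappa\ell+3(\delta^2+N)w\Big]\le4\,\mathbf E\,v(X).$$

The rest of (14) now follows from Proposition 3, and (15) is the Chernoff bound.

For sharpness, let $m=n\to\infty$ and $k=m-\lfloor N^{2/3}\rfloor$. Then $a=b=\lfloor N^{2/3}\rfloor$ and $c=0$. By (6), $w=O(N^{2/3})$, so (8) gives $\operatorname{Var}U\sim V/4$. On the other hand, $v(0)\sim V\sim N^3/48$. There are at most $(N+1)2^N$ classifications, so

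$$\pi(0)\ge\frac{\binom{2\kappa}{\kappa}}{(N+1)2^N}\ge\frac{4^{-a}}{(N+1)^2}.$$

Take $\lambda=N^{-9/8}$ and $\xi=\lambda\sqrt{\operatorname{Var}U}$, so that $\xi^2$ is of order $N^{3/4}$. Keeping only the event $X=0$ and using the lower bound in (3),

$$\ln\mathbf E_k\,e^{\lambda(U-\mathbf EU)}\ge(1-o(1))\frac{\lambda^2V}{2}-O(N^{2/3})=(2-o(1))\,\xi^2.$$

A tail bound $C_0e^{-r^2/\beta}$ would, by integration, bound this expectation by $1+C_0\xi\sqrt{\pi\beta}\,e^{\beta\xi^2/4}$. Since $\xi\to\infty$, this forces $\beta\ge8$. $\square$

The next result shows that the Gaussian order of the tails is correct for every $m$, $n$ and $k$, until the bounded range of $A$ takes over.

**Proposition 6** *Let $0<\eta\le1/100$ and $r=\min\{\ln(1/\eta),\kappa\}$. Every interval $I$ with $\mathbf P_k(A\notin I)\le\eta$ has length at least $\sigma_k\sqrt r/128$.*

*Proof.* Assume $\kappa\ge1$. By (14), it suffices to show that the corresponding interval for $U$ has length at least $\sqrt{rV}/64$.

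Call $x$ *good* if $v(x)\ge V/16$. Since $v\le V$ and $\mathbf Ev(X)\ge V/4$, the value of $X$ is good with probability at least $1/5$. Given $X$, an interval for $U$ of length less than $2u$ excludes one of the equally likely events $\{Z\ge u\}$ and $\{Z\le-u\}$. It is therefore enough to prove, for each good $x$, that

$$\mathbf P\big(Z\ge\sqrt{rV}/128\mid X=x\big)>5\eta.$$

Condition on such an $x$ and write $v=v(x)$.

Suppose $r<96$. Expanding (3) at $0$ gives $\mathbf EZ^4\le3v^2$. By symmetry and the Paley–Zygmund inequality, $\mathbf P(Z\ge\sqrt v/2)\ge3/32>5\eta$. Also $\sqrt v/2\ge\sqrt V/8\ge\sqrt{rV}/128$.

Suppose $r\ge96$. Let $\lambda=\sqrt{r/(16v)}$ and $M(\lambda)=\mathbf Ee^{\lambda Z}$. Since $V\ge\kappa N^2/24$, we have $\lambda^2N^2\le24$. By (3), $M(\lambda)\ge e^{r/64}$ and $M(2\lambda)\le e^{r/8}$. The Paley–Zygmund inequality gives

$$\mathbf P\big(e^{\lambda Z}\ge M(\lambda)/2\big)\ge\tfrac14e^{-r/8}>5e^{-r}\ge5\eta.$$

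On this event, $\lambda Z\ge r/64-\ln2\ge r/128$. Hence $Z\ge\sqrt{rv}/32\ge\sqrt{rV}/128$. $\square$

**Proposition 7** *Let $N\to\infty$ with $m/N\to\alpha$ and $k/N\to e_0$, where $\alpha,e_0\in(0,1)$ and $(\alpha,e_0)\ne(\frac12,\frac12)$. Then $(A-\mu_k)/\sigma_k$ converges in law under $\mathbf P_k$ to a standard normal variable, and*

$$(mn\sigma_k)^2\sim\kappa\ell N\Big(\frac1{12}-\omega^2\Big),\qquad \omega=\frac{\max\{(m-k)(n-k),0\}}{d^2}\le\frac14.\tag{16}$$

*Proof.* Here $\kappa$, $\ell$ and $d$ are of order $N$. By (5) and (6), $w=O(1)$ and $\mathbf EX=a\kappa/d+O(1)$. Also $\rho=O(N)$. It suffices to argue along subsequences on which $a/d$ has a limit $\tau$ and $c/N$ converges. We first show that $\xi=(X-\mathbf EX)/\sqrt N$ tends to a centered normal law with variance $\nu=\tau(1-\tau)\lim\kappa\ell/d^2$.

Taking $f(x)=x$ in (11) and (12) gives $\gamma\operatorname{Var}X\le\mathbf EB\le N(a+2\mathbf EX+1)/4$. Since $\gamma$ is of order $N$, this shows that $\operatorname{Var}X=o(N)$ when $\tau=0$. The case $\tau=1$ is symmetric.

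Let $0<\tau<1$. Uniformly for bounded $\xi$, the derivative in $x$ of the logarithm of the ratio (10) is

$$\Big(\frac1\tau+\frac1{1-\tau}\Big)\Big(\frac4N-\frac1\kappa-\frac1\ell\Big)+o(1/N)=-\frac{1+o(1)}{\nu N}.$$

Summing from $\lfloor\mathbf EX\rfloor$, we obtain $\pi(x)=C_N\exp(\beta_N\xi-\xi^2/(2\nu)+o(1))$, uniformly for bounded $\xi$, for some numbers $C_N$ and $\beta_N$. By Proposition 4, the variables $\xi$ have mean zero and bounded variance. So some fixed interval $[-L,L]$ has probability at least $1/2$. If $\beta_N$ were unbounded, one of the intervals $\pm[L+1,L+2]$ would have unbounded probability. Hence $\beta_N$ is bounded and every limit law is normal with variance $\nu$. Its mean is zero by uniform integrability.

In all cases, $v(X)/(\kappa\ell N)\to(\tau^3+(1-\tau)^3)/12$ in probability. By (3), for fixed $\lambda$ and uniformly in $X$,

$$\mathbf E\big[e^{\lambda Z/N^{3/2}}\mid X\big]=\exp\Big(\frac{\lambda^2v(X)}{2N^3}+o(1)\Big).$$

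Proposition 4 supplies uniform integrability, so the moment generating function of $(U-\mathbf EU)/N^{3/2}$ converges to a Gaussian one. The laws and the variances converge with it. Since $\omega=ab/d^2\to\tau(1-\tau)$,

$$\frac{\operatorname{Var}U}{\kappa\ell N}=\frac{1-3\omega}{12}+\frac{c^2\omega}{4d^2}+o(1).$$

Whenever $\omega>0$ we have $c^2=\delta^2=d^2(1-4\omega)$, which gives (16). $\square$

## 6 Theory and Analysis

Fix $m$ and $n$. Consider a random classification with $K$ errors and a non-empty, possibly random, set $\mathcal K\subseteq\{0,\dots,N\}$. A confidence interval $E$ for the error rate corresponds to $\mathcal K=\{k:k/N\in E\}$. For $0\le\epsilon<1$ and $\Gamma\ge1$, we assume:

- **(H1)** $\mathbf P(K\in\mathcal K)\ge1-\epsilon$.
- **(H2)** Given $K$ and $\mathcal K$, no classification is more than $\Gamma$ times as likely as it is under $\mathbf P_K$.

The case $\Gamma=1$ is the setting of [7, Theorem 1]. A rule assigning a closed interval $I(\mathcal K)$ to each $\mathcal K$ is *valid* if

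$$\mathbf P(A\in I(\mathcal K))\ge(1-\epsilon)(1-\epsilon')$$

under every law satisfying (H1) and (H2). We write $\kappa_k$ for the value of $\kappa$ at $k$, and $\Phi$ for the standard normal distribution function.

**Theorem 1** *Let $0<\epsilon'<1$, $\eta=\epsilon'/\Gamma$, and $\Delta=\max_{k\in\mathcal K}\mu_k-\min_{k\in\mathcal K}\mu_k$.*

*(i) A rule is valid if and only if $\mathbf P_k(A\notin I(\mathcal K))\le\eta$ for all $\mathcal K$ and all $k\in\mathcal K$. Hence there is a valid rule $I^*$ that is shortest for every $\mathcal K$ simultaneously. The interval $I^*(\mathcal K)$ can be computed with $O(|\mathcal K|N^3)$ arithmetic operations.*

*(ii) With $\bar\sigma_k$ given by (13), the rule*

$$\Big[\min_{k\in\mathcal K}\big(\mu_k-\bar\sigma_k\sqrt{2\ln(2/\eta)}\big),\ \max_{k\in\mathcal K}\big(\mu_k+\bar\sigma_k\sqrt{2\ln(2/\eta)}\big)\Big]\tag{17}$$

*is valid, and its margins are at most $\sigma_k\sqrt{8\ln(2/\eta)}$. For no constants $\beta<8$ and $C_0\ge1$ are the margins $\sigma_k\sqrt{\beta\ln(C_0/\eta)}$ valid for all $m$, $n$ and $\eta$.*

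*(iii) Let $\eta\le1/100$ and $W=\max_{k\in\mathcal K}\sigma_k\sqrt{\min\{\ln(1/\eta),\kappa_k\}}$. Then, for all $m$, $n$ and $\mathcal K$,*

$$\frac{\Delta+W}{641}\le|I^*(\mathcal K)|\le\Delta+14W.$$

*(iv) Fix $\eta<1/2$. Let $m/N\to\alpha$, and $k/N\to e_0$ uniformly over $k\in\mathcal K$, with $\alpha$ and $e_0$ as in Proposition 7. Put $\sigma=\max_{k\in\mathcal K}\sigma_k$. Then*

$$|I^*(\mathcal K)|=\Delta+(2\zeta+o(1))\,\sigma,\qquad\text{where }\ \Phi(\zeta+\Delta/\sigma)-\Phi(-\zeta)=1-\eta.$$

*In particular, $\Phi^{-1}(1-\eta)\le\zeta\le\Phi^{-1}(1-\eta/2)$.*

*Proof.* (i) Suppose the condition holds. Given $K$ and $\mathcal K$ with $K\in\mathcal K$, the probability of a miss is at most $\Gamma\eta=\epsilon'$ by (H2). Validity follows from (H1).

Conversely, suppose that $I=I(\mathcal K)$ and $k\in\mathcal K$ satisfy $\eta'=\mathbf P_k(A\notin I)>\eta$. Then $I$ does not contain $[0,1]$, so it omits $0$ or $1$. Keep $\mathcal K$ fixed and build a law as follows.

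- With probability $\epsilon$, take the unique classification with $N$ errors if $0\notin I$, and the unique one with no errors otherwise. Its AUC lies outside $I$.
- With probability $1-\epsilon$, take $k$ errors, and rescale $\mathbf P_k$ on $\{A\notin I\}$ and on its complement so that the former has mass $\min\{1,\Gamma\eta'\}>\epsilon'$.

This law satisfies (H1) and (H2), and its coverage is less than $(1-\epsilon)(1-\epsilon')$.

By Proposition 1 and (2), the classifications with $k$ errors are counted according to $U$ by the polynomial

$$\sum_{x=0}^{\kappa}q^{\,U_0+(cx-x(a+x)-y(b+y))/2}\binom{a+2x}{x}_{\!q}\binom{b+2y}{y}_{\!q},\qquad y=\kappa-x.$$

Each product of Gaussian coefficients has degree $O(N^2)$. It is obtained from the preceding one by four multiplications and four exact divisions by polynomials $1-q^i$, each of linear cost. The first product takes $O(N)$ such steps. So the law of $A$ under $\mathbf P_k$ costs $O(N^3)$ operations.

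The endpoints of $I^*$ can be taken among the $mn+1$ multiples of $1/(mn)$ in $[0,1]$. For each $k$, one scan finds the least admissible right endpoint for every left endpoint. Taking the maximum over $k$, and then the best left endpoint, gives $I^*$.

(ii) By (14) and the Chernoff bound, $\mathbf P_k\big(|A-\mu_k|>\bar\sigma_k\sqrt{2\ln(2/\eta)}\big)\le\eta$. So (i) applies, and $\bar\sigma_k\le2\sigma_k$ bounds the margins. If the smaller margins were valid, (i) with $\mathcal K=\{k\}$ would give the tail bound $C_0e^{-r^2/\beta}$, contradicting Proposition 5.

(iii) Under $\mathbf P_k$, the variable $U$ lies in an interval of length $\kappa\ell$. For $k\le\min\{m,n\}$ this follows from $0\le U\le k\max\{m,n\}$, since every inversion involves a misclassified example. For $k\ge\max\{m,n\}$ it follows by reversal, and in between $\kappa\ell=mn$. By (14),

$$|A-\mu_k|\le\frac{\kappa\ell}{mn}\le\frac{\sqrt{12\kappa V}}{mn}\le7\sigma_k\sqrt\kappa.$$

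By (15), we also have $|A-\mu_k|\le4\sigma_k\sqrt{\ln(1/\eta)}$ with probability at least $1-\eta$. The upper bound follows from (i).

Proposition 6 gives $|I^*|\ge W/128$. By Chebyshev's inequality, $I^*$ meets $[\mu_k-2\sigma_k,\mu_k+2\sigma_k]$ for each $k\in\mathcal K$. As $\sigma_k\le W$, we get $|I^*|\ge\Delta-4W$. Hence $\Delta+W\le|I^*|+5W\le641\,|I^*|$.

(iv) Apply Proposition 7 to arbitrary sequences $k\in\mathcal K$. By (16), $\sigma_k/\sigma\to1$ uniformly. By Pólya's theorem, $\mathbf P_k(A\in I)$ differs by $o(1)$ from the mass of $I$ under $\mathcal N(\mu_k,\sigma^2)$, uniformly over $k\in\mathcal K$ and intervals $I$.

For an interval of given length, this mass decreases with the distance from $\mu_k$ to its midpoint. Among intervals of length $\Delta+2u\sigma$, the smallest mass over $k$ is thus largest when the midpoint lies halfway between the extreme means. It then equals $\Phi(u+\Delta/\sigma)-\Phi(-u)$. This function of $u$ has derivative at least $\Phi'(u)$, and it equals $1-\eta$ at $\zeta$, which stays in a fixed compact set. An error $o(1)$ in the mass therefore changes the least admissible $u$ by $o(1)$. $\square$

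Part (iii) determines how far equiprobability can be relaxed. In the regime of Proposition 7, $\kappa_k$ is of order $N$ and $\sigma_k$ is of order $N^{-1/2}$. For $\eta\le1/100$, the optimal length is then of order

$$\Delta+\sqrt{\min\Big\{\frac{\ln(\Gamma/\epsilon')}{N},\,1\Big\}}.$$

When $\Delta\to0$, it tends to zero if and only if $\Gamma/\epsilon'=e^{o(N)}$. The Chebyshev argument gives a vanishing length only when $\Gamma/\epsilon'=o(N)$.

The second theorem of [7] applies the first to a binomial interval for the error rate, and Theorem 1 can be substituted there directly. If the errors are counted on the very sample whose AUC is wanted, one may take $\mathcal K=\{K\}$ and $\epsilon=0$.

Our last result replaces (H2) by a sampling assumption. It holds when each example is misclassified with the same unknown probability, independently of the other examples and of the scores, as under random classification noise [2]. The scores and the threshold are arbitrary, and $m$ and $n$ are now random.

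**Theorem 2** *Suppose that, given the ranking of the $N$ examples, the cut, and the number $k$ of errors, the misclassified examples form a uniformly random $k$-subset. Let*

$$\tilde A=\frac12+\frac{N(m-k)(n-k)}{2mn(N-2k)}\quad\text{if }(m-k)(n-k)>0,\qquad \tilde A=\frac12\quad\text{otherwise}.$$

*Then, for $0<\epsilon<1$, with probability at least $1-\epsilon$, either $mn=0$ or*

$$|A-\tilde A|\le\frac1{mn}\sqrt{\frac{k(N-k)(N+1)}{6}\,\ln\frac4\epsilon}.$$

*Proof.* Condition on $k$ and on the cut $t$, and let $s=N-t$. Let $x$ and $y$ be the numbers of errors before and after the cut. Given $x$, (4) holds. Write $Z$ for the sum of its last two terms.

The word of error indicators is uniform with $k$ ones. Count the pairs in which an error precedes a non-error. There are $x(s-y)$ of them across the cut. Adding the pairs within the blocks and subtracting $k(N-k)/2$ shows that

$$Y+Z\ \text{ has the law of }\ Z_{k,N-k},\qquad\text{where } Y=\frac{xs-yt}{2}.$$

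Put $d_0=N-2k$, $\delta_0=m-n$ and $g_0=t-s$. Then $x-y=(g_0-\delta_0)/2$, and substitution gives

$$Y=\frac{d_0g_0-\delta_0N}{8},\qquad U-\frac{mn}{2}-Z=\frac{\delta_0g_0-d_0N}{8},\qquad d_0^2-\delta_0^2=4(m-k)(n-k).$$

Assume $mn>0$. If $d_0^2>\delta_0^2$, these identities give $mn(\tilde A-A)=(\delta_0/d_0)Y+Z$. If $d_0^2\le\delta_0^2$, then $mn(\tilde A-A)=U-mn/2$ and

$$(\delta_0g_0-d_0N)^2-(d_0g_0-\delta_0N)^2=(\delta_0^2-d_0^2)(g_0^2-N^2)\le0.$$

In both cases, $mn|A-\tilde A|\le|Y|+|Z|$. Given $x$, the variable $Y$ is fixed and $Z$ is symmetric. Hence, for $0<k<N$ and $u>0$, Lemma 1 yields

$$\mathbf P(|Y|+|Z|>u)\le2\,\mathbf P(|Y+Z|>u)\le4\exp\Big(-\frac{6u^2}{k(N-k)(N+1)}\Big).$$

Set the right side equal to $\epsilon$. For $k\in\{0,N\}$ we have $Y=Z=0$. $\square$

## 7 Comparisons

For $\Gamma=1$, the interval (1) is valid, so $I^*$ is never longer than it. In the regime of Theorem 1(iv), (1) has length $\Delta+(2/\sqrt{\epsilon'}+o(1))\sigma$. At $\epsilon'=0.05$, its margin of $4.47\sigma$ is thus reduced to between $1.64\sigma$ and $1.96\sigma$.

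Table 1 lists the margins at several risks. Its entries are evaluations of the formulas above, not experiments. The example is $m=n=500$ and $k=100$, for which (6), (8) and (13) give $\sigma_k\approx0.00550$ and $\bar\sigma_k\approx0.00633$.

| $\epsilon'$ | Interval (1) | Universal bound $\sqrt{8\ln(2/\epsilon')}$ | Interval (17) in the example | $I^*$, asymptotically |
|---|---|---|---|---|
| $0.05$ | 4.47 | 5.43 | 3.13 | 1.64–1.96 |
| $0.025$ | 6.32 | 5.92 | 3.41 | 1.96–2.24 |
| $0.01$ | 10 | 6.51 | 3.75 | 2.33–2.58 |
| $10^{-3}$ | 31.6 | 7.80 | 4.49 | 3.09–3.29 |
| $10^{-6}$ | 1000 | 10.77 | 6.20 | 4.75–4.89 |

Table 1: Margins in units of $\sigma_k$, for $\Gamma=1$.

The universal bound improves on Chebyshev's inequality when $\epsilon'$ is below about $0.03$. By Theorem 1(i), one may always use, for each $k$, the smaller of the margins in (1) and (17). Cortes and Mohri also let the risk vary with $k$ when more is known about the law of $K$. Our tail bounds and exact laws hold for each $k$ separately and can be used in the same way. The optimality statements concern rules that rely only on (H1) and (H2).

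## 8 Conclusion

We determined the shortest confidence interval for the AUC obtainable from the class sizes and an interval for the error rate, in the model of Cortes and Mohri and in its relaxation (H2). The analysis covers every number of errors and rests on a sub-Gaussian inequality with an optimal constant.

As in [7], these guarantees concern the AUC on the sample, and they depend on an assumption about where the errors fall in the ranking. Theorem 1(iii) shows that some such assumption is needed. The numerical constants in that part were not optimized, and Theorem 1(iv) excludes the point where the class proportion and the error rate both tend to $1/2$. Parts (i)–(iii) hold there as well.
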